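\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Nor}{\mathrm{N}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Sample Size Conditions for Graphical Model Selection\\ from Non-Stationary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to recover the conditional independence graph of a $p$-variate Gaussian process made of $B$ independent blocks of $L$ i.i.d.\ samples. Tran, Abramenko and Jung showed that $O(\beta\rho^{-2}\log p)$ samples suffice when the covariance eigenvalues lie in $[1,\beta]$ and the average connection strength $\rho^2$ is at least $24\beta/L$. We remove the restriction on $\rho$, and show by matching bounds that the sample complexity has order $(\beta\rho^{-2}+\beta^2L^{-1}\rho^{-4})\log p$. We then drop the eigenvalue bounds and give nearly matching conditions in terms of the degree $s$ and the average squared partial correlation $\kappa^2$. For i.i.d.\ data, these reduce the best known sample size without eigenvalue bounds from $O(s\kappa^{-2}\log p)$ to $O((s+\kappa^{-2})\log p)$.
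\end{abstract}

\section{Introduction}

Networks describe which components of a large system interact directly. An unknown network can be estimated from data as the conditional independence graph (CIG) of a probabilistic model, a task called graphical model selection (GMS). A basic question is how many samples GMS requires when computation is not restricted.

Consider first i.i.d.\ Gaussian samples, with $p$ nodes, degree at most $s$, and nonzero partial correlations at least $\kappa$ in magnitude. Wang, Wainwright and Ramchandran \cite{WWR} proved a lower bound, of order $(\kappa^{-2}+s/\log s)\log p$ when $p\ge s^2$ and $\kappa\le1/2$. Misra, Vuffray and Lokhov \cite{MVL} showed that $O(s\kappa^{-2}\log p)$ samples suffice without further assumptions. Although \cite{MVL} presents the two bounds as matching, Kelner, Koehler, Meka and Moitra \cite{KKMM} point out that they differ. They close the gap for attractive models and leave open which bound is loose in general. The gap is still recorded in \cite{TD}. Thresholding the entrywise estimates of \cite{RSZZ}, which are analyzed under eigenvalue bounds, leaves a term $s\kappa^{-1}\log p$.

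For non-stationary data, Tran, Abramenko and Jung \cite{TAJ} consider $N=BL$ samples whose covariance matrix is constant on each of $B$ blocks. They prove that $N\gtrsim\beta\rho^{-2}\log p$ suffices, provided that $\rho^2\ge24\beta/L$. Weaker edges are not covered, however many blocks are observed. Ren, Kang, Fan and Lv \cite{RKFL} give an optimal test for a single edge in this model, with bounded eigenvalues and $L\gg s^2(B+\log p)^2$. In the Gaussian sequence model, where coefficients are observed directly, a common support is known to be recoverable at signal energy of order $\log p+\sqrt{B\log p}$ \cite{KLW,BMNT}.

\textbf{Contribution.} First, we determine the sample complexity of the model of \cite{TAJ} up to universal constants, for arbitrarily weak edges (Theorems~\ref{thm:A} and~\ref{thm:lowA}). Our sufficient condition is implied by that of \cite{TAJ}, numerical constants included. The lower bound shows that the dependence on $\rho$ changes from $\rho^{-2}$ to $\rho^{-4}$ when $\rho^2$ falls below $\beta/L$.

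Second, we treat arbitrarily ill-conditioned covariance matrices (Theorems~\ref{thm:B} and~\ref{thm:lowB}). For $L\gtrsim s+\log(2/\kappa)$, GMS is possible once
\[
N\kappa^2\gtrsim\log p+\sqrt{B\log p}\qquad\text{and}\qquad L+N\kappa^2\gtrsim s\log p .
\]
The first condition is necessary. For $p\ge s^2$, so is the second, up to a factor $\log(s+2)$. Taking $B=1$ answers the question of \cite{KKMM}: the upper bound $s\kappa^{-2}\log p$ is loose, and the lower bound of \cite{WWR} is attained whenever $s\le\kappa^{-2}$ (Corollary~\ref{cor:iid}). Like the estimator of \cite{TAJ}, our estimators search exhaustively over neighbourhoods.

\textbf{Outline.} Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:test} and~\ref{sec:tour} present one estimator each, with its guarantee and a lower bound. The proofs are in Section~\ref{sec:proofs} and the Appendix.

\paragraph*{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the positive semidefinite order, and $a\wedge b$, $a\vee b$ for minimum and maximum. A set in a subscript denotes a subvector or a principal submatrix. The symbols $\gtrsim$ and $\lesssim$ hide universal constants. Logarithms are natural, and $\psi$ is the digamma function.

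\section{Problem Formulation}\label{sec:problem}

We observe $N=BL$ independent random vectors with components indexed by $\V=\{1,\dots,p\}$. They form $B$ known blocks of length $L$. The samples of block $b$ have law $\Nor(0,C^{(b)})$, where $C^{(b)}$ is unknown and has an inverse $K^{(b)}$. The vector $\mathbf x^{(b)}_i\in\R^L$ collects component $i$ over block $b$. The use of this model for stationary, locally stationary and underspread processes is discussed in \cite{TAJ}.

\textbf{Conditional Independence Graph.} The CIG $\mathcal G$ joins $i\ne j$ if $K^{(b)}_{ij}\ne0$ for some $b$. If $\nb(i)$ denotes the neighbourhood of $i$, then
\begin{equation}\label{eq:reg}
\mathbf x_i^{(b)}=\sum_{j\in\nb(i)}a^{(b)}_{ij}\mathbf x_j^{(b)}+\boldsymbol\varepsilon_i^{(b)},\qquad a^{(b)}_{ij}:=-K^{(b)}_{ij}/K^{(b)}_{ii},
\end{equation}
where $\boldsymbol\varepsilon^{(b)}_i\sim\Nor(0,I/K^{(b)}_{ii})$ is independent of all components other than $i$. The average connection strength and the average squared partial correlation are
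\[
\rho_{ij}^2:=\frac1B\sum_{b=1}^B\big(a_{ij}^{(b)}\big)^2,\qquad
\kappa_{ij}^2:=\frac1B\sum_{b=1}^B\kappa_{ij,b}^2,\qquad
\kappa_{ij,b}^2:=\frac{(K_{ij}^{(b)})^2}{K_{ii}^{(b)}K_{jj}^{(b)}}\le1 .
\]
The parameters in the following assumptions are known.

\begin{assumption}\label{as:sparse}
Every node has degree at most $s$, where $1\le s<(p\wedge L)/3$.
\end{assumption}
\begin{assumption}\label{as:rho}
We have $\rho^2_{ij}\ge\rho^2>0$ for all $i$ and $j\in\nb(i)$, and $I\preceq C^{(b)}\preceq\beta I$ for all $b$.
\end{assumption}
\begin{assumption}\label{as:kappa}
We have $\kappa_{ij}^2\ge\kappa^2$ for every edge, where $0<\kappa\le1$.
\end{assumption}

Assumptions~\ref{as:sparse} and~\ref{as:rho} are the setting of \cite{TAJ}. Assumption~\ref{as:kappa} is a scale-invariant alternative to Assumption~\ref{as:rho}. For $B=1$ it is the condition used in \cite{WWR,MVL,KKMM}.

Throughout, $0<\eta\le1/4$ and $\Lambda:=\log(p/\eta)$. A GMS method is \emph{$\eta$-reliable} under given assumptions if it returns $\mathcal G$ with probability at least $1-\eta$ for every process satisfying them.

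\section{Sparse Neighbourhood Testing}\label{sec:test}

Fix a node $i$. A \emph{candidate} for $i$ is a set $T\subseteq\V\setminus\{i\}$ with $|T|\le s$. For any $T\subseteq\V\setminus\{i\}$, let $R_b(T)$ be the residual sum of squares in the regression of $\mathbf x_i^{(b)}$ on $\{\mathbf x_j^{(b)}\}_{j\in T}$.

The estimator of \cite{TAJ} minimizes $\sum_bR_b(T)$ plus a penalty. An irrelevant regressor lowers $R_b$ on average by the unknown amount $1/K_{ii}^{(b)}$, and the condition $\rho^2\ge24\beta/L$ makes the signal dominate this bias. Ratios of residuals have a known null distribution, so their bias can be subtracted exactly. For disjoint candidates $T$ and $U\neq\emptyset$, put $\nu:=L-|T|$ and
\begin{equation}\label{eq:Y}
Y_b(U|T):=\frac\nu2\left[\log\frac{R_b(T)}{R_b(T\cup U)}-\psi\Big(\frac\nu2\Big)+\psi\Big(\frac{\nu-|U|}2\Big)\right].
\end{equation}
Say that $T$ \emph{passes} if
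\begin{equation}\label{eq:pass}
\sum_{b=1}^BY_b(U|T)\le\frac{N\rho^2}{33\beta}\,|U|\quad\text{for every nonempty candidate $U$ disjoint from $T$.}
\end{equation}
Let $\widehat\nb(i)$ be a smallest passing candidate, or $\emptyset$ if none passes. The scheme of testing a candidate against all challengers is taken from \cite{MVL}.

\begin{theorem}\label{thm:A}
Let Assumptions~\ref{as:sparse} and~\ref{as:rho} hold, and put $\ell:=\log(3ps/\eta)$. If
\begin{equation}\label{eq:A}
N\ge\frac{\beta}{\rho^2}\Big(864\,\ell\ \vee\ 144\sqrt{B\ell}\Big),
\end{equation}
then $\prob\{\widehat\nb(i)\ne\nb(i)\}\le\eta$.
\end{theorem}

Theorem~1 of \cite{TAJ} assumes $N\rho^2/\beta\ge864\log(6ps^2/\eta)$ and $N\rho^2/\beta\ge24B$. These imply \eqref{eq:A}, because $24\cdot864=144^2$.

\begin{corollary}\label{cor:A}
Under Assumptions~\ref{as:sparse} and~\ref{as:rho}, an $\eta$-reliable method exists if \eqref{eq:A} holds with $3\Lambda$ in place of $\ell$.
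\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:A} at every node with error level $\eta/p$, and use $3s<p$.
\end{proof}

\begin{theorem}\label{thm:lowA}
Let $B\ge2$, $\beta\ge4$ and $\rho^2\le\beta/48$. If some method is $\eta$-reliable under Assumptions~\ref{as:sparse} and~\ref{as:rho}, then
\[
N\ge\frac{\beta}{96\rho^2}\big(\Lambda\vee\sqrt{B\Lambda}\big).
\]
\end{theorem}

Substituting $B=N/L$, the sample complexity in this range is, up to universal constants,
\[
\Big(\frac\beta{\rho^2}+\frac{\beta^2}{L\rho^4}\Big)\log\frac p\eta .
\]
The condition $\rho^2\gtrsim\beta/L$ of \cite{TAJ} is therefore exactly the range in which the first term dominates.

\section{Neighbourhood Tournaments}\label{sec:tour}

We now replace Assumption~\ref{as:rho} by Assumption~\ref{as:kappa}. Omitting many neighbours may then increase the residual no more than omitting one. A plain union bound over some $p^s$ candidates costs the factor $s$ seen in \cite{MVL}.

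To avoid it, we let candidates play pairwise matches, in the tradition of estimation by testing \cite{Birge}. We bound the probability that $\nb(i)$ fails to beat $T$ by a constant times the probability of selecting $T$ in one fictitious experiment, which observes all $p-1$ regression coefficients in Gaussian noise. These selection events are disjoint, so summing over $T$ costs nothing.

Fix a tuning parameter $H\ge2$ (the main case is $H=2$) and set
\begin{equation}\label{eq:par}
M:=128H^{1/17},\quad n:=\Big\lfloor\frac L2\Big\rfloor,\quad m:=\Big\lfloor\frac{B\kappa^2}{88}\Big\rfloor,\quad\tau:=\frac{B\kappa^2}{400M^{12}},\quad v:=\frac{9M^5}n .
\end{equation}
Split each block into two halves of $n$ samples, discarding one sample if $L$ is odd.

\textbf{Scales.} As in \cite{MVL}, we first estimate conditional variances. Let $n\,r_{j,b}(T)$ be the residual sum of squares of component $j$ regressed on $T$ in the first half of block $b$. Let $T_j$ be the first candidate for $j$, in a fixed order, such that
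\begin{equation}\label{eq:pilot}
\#\{b:r_{j,b}(T_j)>M^2r_{j,b}(T)\}\le2m\quad\text{for every candidate $T$ for $j$.}
\end{equation}
Take $T_j=\emptyset$ if there is none. Put $\hat\sigma_{j,b}^2:=r_{j,b}(T_j)$.

\textbf{Arrays.} Fix $i$ and a set $A\subseteq\V\setminus\{i\}$ with $1\le|A|\le2s$. In the second half of block $b$, let $y\in\R^n$ hold component $i$ and let $X\in\R^{n\times|A|}$ hold the components in $A$. Choose $O\in\R^{n\times|A|}$, measurably in $X$, with $O^TO=I$ and $O^TX=0$. With $D:=\mathrm{diag}(\hat\sigma_{j,b})_{j\in A}$, define
\[
Q^A_b:=D(X^TX)^{-1}D,\qquad u_b:=\frac{D(X^TX)^{-1}X^Ty}{\hat\sigma_{i,b}},\qquad w_b:=\frac{(Q_b^A)^{1/2}O^Ty}{\hat\sigma_{i,b}} .
\]
Pad these objects with zeros, so that they are indexed by $\V\setminus\{i\}$. When $A\supseteq\nb(i)$, the vector $u_b$ estimates the rescaled regression coefficients, and $w_b$ is an independent copy of its noise.

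We call $z^A:=(u_b,w_b)_{b\le B}$, and any object of this shape, an \emph{array}. Its \emph{row} $j$ is the pair $\big((u_{j,b})_b,(w_{j,b})_b\big)\in\R^B\times\R^B$.

\textbf{Decision Regions.} For a row $e=(e',e'')$, put $F(e):=\|e'\|^2-\|e''\|^2$, and let $e_I$ be its restriction to a set $I$ of blocks. For $l\in\{0,1,2\}$ and $\theta\in\R^B$, call $e$ \emph{$l$-small for $\theta$} if
\begin{equation}\label{eq:small}
\|e\|\le4l\sqrt{v(B+\Lambda)},\quad|F(e)|\le l\tau,\quad|\langle\theta,e'\rangle|\le l\sqrt\tau\|\theta\|,\quad\max_{|I|\le36m}\|e_I\|\le l\sqrt\tau .
\end{equation}
Let $\Rw^l(\theta)$ be the set of rows that agree with $(\theta,0)+e$, for some such $e$, outside at most $9lm$ blocks. Thus $\Rw^0(\theta)=\{(\theta,0)\}$. Call $\theta$ \emph{strong} if
\begin{equation}\label{eq:strong}
\|\theta_{I^c}\|^2>8\sqrt\tau\|\theta\|+12\tau\quad\text{whenever }|I|\le36m .
\end{equation}
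The region $\D^l_T$ consists of the arrays whose row $j$ lies in $\Rw^l(0)$ for $j\notin T$, and in $\bigcup_{\theta\text{ strong}}\Rw^l(\theta)$ for $j\in T$. These regions are semialgebraic, and $\D^1_T\subseteq\D^2_T$.

\textbf{Matches.} For $h=(h_b',h_b'')_{b\le B}$ with $h_b',h_b''\in\R^A$, let $\Delta_Ah$ be the array with blocks $\big((Q_b^A)^{1/2}h_b',(Q_b^A)^{1/2}h_b''\big)$. For $T\subseteq A$, define
\[
d_A(T):=\inf\{\|h\|:z^A+\Delta_Ah\in\D_T^1\}.
\]
This is finite, because $\Delta_A$ maps onto the arrays whose rows outside $A$ vanish, and a large constant vector is strong. A candidate $T$ \emph{beats} $T'\ne T$ if $d_{T\cup T'}(T)<d_{T\cup T'}(T')$. At most one candidate beats all others. Let $\widetilde\nb(i)$ be that candidate, or $\emptyset$ if there is none.

\begin{theorem}\label{thm:B}
There is a universal constant $c_0$ with the following property. Let Assumptions~\ref{as:sparse} and~\ref{as:kappa} hold, let $H\ge2$, and suppose that
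\begin{align}
N\kappa^2&\ge c_0H\big(\Lambda+\sqrt{B\Lambda}\big),\label{eq:B1}\\
L+N\kappa^2&\ge c_0\,s\Lambda/\log H,\label{eq:B2}\\
L&\ge c_0\big(s+H\log(2/\kappa)\big).\label{eq:B3}
\end{align}
Then, with probability at least $1-\eta$, we have $\widetilde\nb(i)=\nb(i)$ for all $i\in\V$.
\end{theorem}

\begin{corollary}\label{cor:iid}
Let $B=1$. Under Assumptions~\ref{as:sparse} and~\ref{as:kappa}, an $\eta$-reliable method exists if
\[
N\ge6c_0\,\frac{s\log(p/\eta)}{\log(1+s\kappa^2)},
\]
and in particular if $N\ge6c_0(s+\kappa^{-2})\log(p/\eta)$.
\end{corollary}
\begin{proof}
Put $x=s\kappa^2$, $H=2+\sqrt x$ and $N_0=s\Lambda/\log(1+x)$. From $\log(1+x)\le x\wedge\sqrt x$ we get $H\Lambda/\kappa^2\le3N_0$, which gives \eqref{eq:B1}. From $H^2\ge1+x$ we get \eqref{eq:B2}. Condition \eqref{eq:B3} follows from $s\le N_0$ and $\log(2/\kappa)\le\kappa^{-2}$. The last claim uses $\log(1+x)\ge x/(1+x)$.
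\end{proof}

\begin{theorem}\label{thm:lowB}
Let $\kappa\le1/2$. If some method is $\eta$-reliable under Assumptions~\ref{as:sparse} and~\ref{as:kappa}, then
\[
N\kappa^2\ge\tfrac18\big(\Lambda\vee\sqrt{B\Lambda}\big)\qquad\text{and}\qquad L+4N\kappa^2\ge\frac{s\log(p/s)}{2\log(s+2)} .
\]
\end{theorem}

To compare these bounds, fix $\eta$ and let $p\ge s^2$ and $\kappa\le1/2$. With $H=2$, condition \eqref{eq:B1} is necessary up to a constant, and \eqref{eq:B2} is necessary up to a factor of order $\log(s+2)$. This factor disappears whenever \eqref{eq:B1} and \eqref{eq:B3} allow $H$ to be a fixed positive power of $s$.

The role of the degree thus depends on the block length. For i.i.d.\ data, $s$ and $\kappa^{-2}$ enter additively. For $L\le s\log(p/s)/(4\log(s+2))$, Theorem~\ref{thm:lowB} forces $N\gtrsim s\kappa^{-2}\log p/\log(s+2)$, so they multiply.

Corollary~\ref{cor:iid} is optimal up to a universal constant for $\kappa\le s^{-1/2}$, and up to a constant depending on $\epsilon>0$ for $\kappa\ge s^{-1/2+\epsilon}$. In the window between these ranges we leave a gap of $O(\log s/\log\log s)$. We also do not know whether the term $\log(2/\kappa)$ in \eqref{eq:B3} is needed. The constant $c_0$ given by the proof is very large.

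\begin{thebibliography}{99}\small
\bibitem{WWR} W.~Wang, M.~J. Wainwright and K.~Ramchandran, ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' \emph{Proc. IEEE ISIT}, 2010.
\bibitem{MVL} S.~Misra, M.~Vuffray and A.~Y. Lokhov, ``Information theoretic optimal learning of Gaussian graphical models,'' \emph{Proc. COLT}, 2020. arXiv:1703.04886.
\bibitem{KKMM} J.~Kelner, F.~Koehler, R.~Meka and A.~Moitra, ``Learning some popular Gaussian graphical models without condition number bounds,'' \emph{Proc. NeurIPS}, 2020. arXiv:1905.01282.
\bibitem{TD} V.~Tirukkonda and G.~Dasarathy, ``Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics,'' arXiv:2607.18559, 2026.
\bibitem{RSZZ} Z.~Ren, T.~Sun, C.-H. Zhang and H.~H. Zhou, ``Asymptotic normality and optimalities in estimation of large Gaussian graphical models,'' \emph{Ann. Statist.}, vol.~43, 2015.
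\bibitem{TAJ} N.~Tran, O.~Abramenko and A.~Jung, ``On the sample complexity of graphical model selection from non-stationary samples,'' arXiv:1701.04724.
\bibitem{RKFL} Z.~Ren, Y.~Kang, Y.~Fan and J.~Lv, ``Tuning-free heterogeneity pursuit in massive networks,'' arXiv:1606.03803.
\bibitem{KLW} M.~Kolar, J.~Lafferty and L.~Wasserman, ``Union support recovery in multi-task learning,'' arXiv:1008.5211.
\bibitem{BMNT} C.~Butucea, E.~Mammen, M.~Ndaoud and A.~B. Tsybakov, ``Variable selection, monotone likelihood ratio and group sparsity,'' arXiv:2112.15042.
\bibitem{Birge} L.~Birg\'e, ``Model selection via testing: an alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, 2006.
\bibitem{Wain} M.~J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
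\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:A}}

Write $S=\nb(i)$, $\gamma=\rho^2/\beta$, $t_0=N\gamma/33$ and $Z(U|T)=\sum_bY_b(U|T)$. Put $\lambda=54\ell/(N\gamma)$. By \eqref{eq:A}, we have $\lambda\le1/16$ and
\begin{equation}\label{eq:lam}
\lambda t_0-\tfrac92B\lambda^2\ge\big(\tfrac{18}{11}-\tfrac{81}{128}\big)\ell\ge\ell .
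\end{equation}
We apply Lemma~\ref{lem:mgf} of the Appendix, which involves the quantity
\begin{equation}\label{eq:snr}
\vartheta_b(U|T):=\frac{\Var_b(x_i\mid x_T)}{\Var_b(x_i\mid x_{T\cup U})}-1 .
\end{equation}
Here $\Var_b$ refers to a single sample $x\sim\Nor(0,C^{(b)})$.

Let $U$ be a candidate of size $k\ge1$ disjoint from $S$. Then $\vartheta_b(U|S)=0$ for all $b$. Lemma~\ref{lem:mgf}, independence of the blocks, Markov's inequality and \eqref{eq:lam} give
\begin{equation}\label{eq:null}
\prob\{Z(U|S)>kt_0\}\le e^{-k\ell}.
\end{equation}

Next let $T\ne S$ be a candidate with $|T|\le|S|$. Put $U=S\setminus T$ and $k=|U|\ge1$. By \eqref{eq:reg} and $C^{(b)}\succeq I$,
\[
\vartheta_b(U|T)=K^{(b)}_{ii}\Var_b\Big(\sum_{j\in U}a^{(b)}_{ij}x_j\Bigm|x_T\Big)\ge K_{ii}^{(b)}\sum_{j\in U}\big(a_{ij}^{(b)}\big)^2 .
\]
The right side is at most $((K^{(b)})^2)_{ii}/K^{(b)}_{ii}\le1$, since $K^{(b)}\preceq I$. As $K_{ii}^{(b)}\ge1/\beta$, it follows that $\sum_b(\vartheta_b(U|T)\wedge1)\ge Bk\gamma$. Also $\nu=L-|T|\ge2L/3$. Lemma~\ref{lem:mgf} now yields $\E e^{-\lambda Z(U|T)}\le\exp(\frac92Bk\lambda^2-2\lambda kt_0)$, and hence
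\begin{equation}\label{eq:alt}
\prob\{T\text{ passes}\}\le\prob\{Z(U|T)\le kt_0\}\le e^{-k\ell}.
\end{equation}

An error requires that $S$ does not pass, or that some $T\ne S$ with $|T|\le|S|$ passes. We count sets by their overlap with $S$, as in \cite{Wain,TAJ}. For each $k$ there are at most $p^k$ sets $U$ in \eqref{eq:null}. There are at most $(sp)^k$ sets $T$ in \eqref{eq:alt}, because $|T\setminus S|\le k$. The error probability is therefore at most $2\sum_{k\ge1}(\eta/3)^k\le\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:B}}

Put $\delta:=\eta/(16p^2)$. We use two standard facts about a standard Gaussian vector $g$.
\begin{itemize}
\item[(G1)] If $f$ is $\lambda$-Lipschitz and $t>0$, then $f(g)$ exceeds its median by $t$ or more with probability at most $\frac12e^{-t^2/(2\lambda^2)}$. It exceeds its mean by $t$ or more with probability at most $e^{-t^2/(2\lambda^2)}$ \cite[Sec.~1.1]{LT}.
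\item[(G2)] If $a_b\ge0$ and $x>0$, then $\sum_ba_b(g_b^2-1)$ lies in $[-2\|a\|\sqrt x,\ 2\|a\|\sqrt x+2x\max_ba_b]$ with probability at least $1-2e^{-x}$ \cite[Lemma~1]{LM}.
\end{itemize}
We first show that the decision regions are disjoint and stable under noise.

\begin{lemma}\label{lem:regions}
Assume \eqref{eq:B1} and \eqref{eq:B3} with $c_0$ large enough.
\begin{itemize}
\item[(a)] The regions $\D_T^2$ are pairwise disjoint.
\item[(b)] Fix $l\in\{0,1\}$, $\theta\in\R^B$ and a row $z\in\Rw^l(\theta)$. Let $\zeta=(\zeta',\zeta'')$ have independent centered Gaussian entries with $\Var\zeta_b'=\Var\zeta_b''\in[0,v]$. With probability at least $1-\delta$, every row that agrees with $z+\zeta$ outside at most $9m$ blocks lies in $\Rw^{l+1}(\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that a row lies in $\Rw^2(0)\cap\Rw^2(\theta)$. Then $\tilde e=(\theta,0)+e$ outside a set $I$ of at most $36m$ blocks, where $\tilde e$ is $2$-small for $0$ and $e$ is $2$-small for $\theta$. By \eqref{eq:small},
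\[
|F(e_{I^c})|\le|F(e)|+\|e_I\|^2\le6\tau,\qquad|F(\tilde e_{I^c})|\le6\tau,\qquad|\langle\theta_{I^c},e'_{I^c}\rangle|\le4\sqrt\tau\|\theta\| .
\]
Hence $\|\theta_{I^c}\|^2=F(\tilde e_{I^c})-F(e_{I^c})-2\langle\theta_{I^c},e'_{I^c}\rangle\le12\tau+8\sqrt\tau\|\theta\|$, so $\theta$ is not strong.

(b) Let $e$ be an $l$-small row that witnesses $z\in\Rw^l(\theta)$. It suffices to show that $e+\zeta$ is $(l+1)$-small. Put $x=4\Lambda$ and $k=36m$. By (G1), (G2) and a union bound over $I$, the following hold together with probability at least $1-10e^{-x}\ge1-\delta$:
\begin{gather*}
\|\zeta\|\le\sqrt v\,(\sqrt{2B}+\sqrt{2x})\le4\sqrt{v(B+\Lambda)},\qquad|F(\zeta)|\le v(4\sqrt{Bx}+2x),\\
|\langle e',\zeta'\rangle-\langle e'',\zeta''\rangle|\le\sqrt{2vx}\,\|e\|\le4v\sqrt{2x(B+\Lambda)},\qquad|\langle\theta,\zeta'\rangle|\le\sqrt{2vx}\,\|\theta\|,\\
\max_{|I|\le k}\|\zeta_I\|\le\sqrt v\,\Big(\sqrt{2k}+\sqrt{2k\log(\mathrm eB/k)+2x}\Big).
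\end{gather*}
The last bound is not needed if $k=0$. Otherwise $k\le B\kappa^2$ gives $k\log(\mathrm eB/k)\le2B\kappa^2\log(2/\kappa)$. Moreover,
\[
F(e+\zeta)=F(e)+F(\zeta)+2\langle e',\zeta'\rangle-2\langle e'',\zeta''\rangle .
\]
So $e+\zeta$ is $(l+1)$-small once $\tau/v$ exceeds a large universal multiple of $\Lambda+\sqrt{B\Lambda}+B\kappa^2\log(2/\kappa)$. This follows from \eqref{eq:B1} and \eqref{eq:B3}, since $\tau/v=nB\kappa^2/(3600M^{17})\gtrsim N\kappa^2/H$.
\end{proof}

\textbf{Step 1: few blocks are irregular.} Call a half-block of block $b$ \emph{regular for $A$} if its sample second-moment matrix $\widehat C$ satisfies $M^{-1}C^{(b)}_A\preceq\widehat C_A\preceq MC^{(b)}_A$. Let $\mathcal A$ be the event that, for every $A\subseteq\V$ with $1\le|A|\le2s$, at most $m$ first halves and at most $m$ second halves are irregular for $A$.

By \eqref{eq:B3}, $n\ge32s$ and $176\,\mathrm e\,\kappa^{-2}\le M^{n/16}$. Lemma~\ref{lem:wishart} and $B/(m+1)\le88\kappa^{-2}$ give
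\[
\prob\{\mathcal A^c\}\le2p^{2s}\Big(\frac{\mathrm eB}{m+1}\,2M^{-n/8}\Big)^{m+1}\le2p^{2s}M^{-n(m+1)/16}\le\frac\eta2 .
\]
The last step uses $n(m+1)\ge(L+N\kappa^2)/267$, $\log M\ge\frac1{17}\log H$ and \eqref{eq:B2}.

Fix $i$ and put $S=\nb(i)$. From now on we condition on all data except the second-half samples of component $i$. We assume that the requirements of $\mathcal A$ hold for the first halves, and for the second halves when $i\notin A$. This event contains $\mathcal A$ and is determined by the conditioning data. It suffices to prove that, conditionally,
\begin{equation}\label{eq:goal}
\prob\{\widetilde\nb(i)\ne S\}\le8p\delta,
\end{equation}
because the total error probability is then at most $\eta/2+8p^2\delta=\eta$.

\textbf{Step 2: the scales.} Both $r_{j,b}(T)$ and $\Var_b(x_j\mid x_T)$ are minima of a quadratic form over the vectors supported on $T\cup\{j\}$ with $j$th entry $1$. Their ratio thus lies in $[1/M,M]$ if the first half of block $b$ is regular for $T\cup\{j\}$. Also $\Var_b(x_j\mid x_T)\ge1/K_{jj}^{(b)}$, with equality for $T=\nb(j)$. Hence $\nb(j)$ is an admissible choice of $T_j$ in \eqref{eq:pilot}, and so the chosen $T_j$ satisfies \eqref{eq:pilot}.

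Let $J_j$ consist of the blocks whose first half is irregular for $T_j\cup\{j\}$ or for $\nb(j)\cup\{j\}$, and those with $r_{j,b}(T_j)>M^2r_{j,b}(\nb(j))$. Then
\begin{equation}\label{eq:scale}
|J_j|\le4m,\qquad M^{-1}\le\hat\sigma_{j,b}^2K_{jj}^{(b)}\le M^3\quad\text{for }b\notin J_j .
\end{equation}

For $j\ne i$ define $\theta_{j,b}:=a^{(b)}_{ij}\hat\sigma_{j,b}/\hat\sigma_{i,b}$. Let $\theta_j^\circ\in\R^B$ be the vector $(\theta_{j,b})_b$ with the entries in $J_i\cup J_j$ set to zero. For $j\notin S$, all $\theta_{j,b}$ vanish.

For $j\in S$, we claim that $\theta_j^\circ$ is strong. By \eqref{eq:scale}, $M^{-4}\kappa_{ij,b}^2\le\theta_{j,b}^2\le M^4\kappa_{ij,b}^2$ outside $J_i\cup J_j$. Put $W=B\kappa_{ij}^2$, so that $W\ge88m$ and $\tau\le W/(400M^{12})$. For $|I|\le36m$,
\[
\|(\theta_j^\circ)_{I^c}\|^2\ge\frac{W-44m}{M^4}\ge\frac{W}{2M^4},\qquad8\sqrt\tau\|\theta_j^\circ\|+12\tau\le\frac{(0.4+0.03)W}{M^4}.
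\]
This proves the claim.

\textbf{Step 3: the fictitious experiment.} Define the positive definite matrices
\[
\Gamma_b:=\frac Mn\big(\hat\sigma_{j,b}K^{(b)}_{jk}\hat\sigma_{k,b}\big)_{j,k\ne i}.
\]
Let $z^*=(u_b^*,w_b^*)_b$ be an array of independent vectors
\[
u_b^*\sim\Nor\big((\theta_{j,b})_j,\,9M\Gamma_b\big),\qquad w_b^*\sim\Nor(0,\,9M\Gamma_b),
\]
and put $\pi_T:=\prob\{z^*\in\D_T^2\}$. This array is used only in the analysis, and its law does not depend on $T$.

By \eqref{eq:scale}, $9M(\Gamma_b)_{jj}\le v$ for $b\notin J_j$. Outside $J_i\cup J_j$, row $j$ of $z^*$ therefore equals $(\theta_j^\circ,0)$ plus noise of the kind in Lemma~\ref{lem:regions}(b). Applying that lemma with $l=0$ to each row gives $\pi_S\ge1-p\delta$. By disjointness,
\begin{equation}\label{eq:sum}
\sum_{T\ne S}\pi_T\le p\delta .
\end{equation}
So \eqref{eq:goal} follows if we show, for every candidate $T\ne S$, that
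\begin{equation}\label{eq:match}
\prob\{S\text{ does not beat }T\}\le8\pi_T .
\end{equation}

\textbf{Step 4: one match.} Fix $T\ne S$ and put $A=S\cup T$. By \eqref{eq:reg}, the vectors forming $z^A$ are independent, with
\[
u_b\sim\Nor\big((\theta_{j,b})_j,\,\alpha_bQ_b^A\big),\qquad w_b\sim\Nor(0,\,\alpha_bQ_b^A),\qquad\alpha_b:=1/\big(\hat\sigma_{i,b}^2K_{ii}^{(b)}\big).
\]
Let $J$ be the union of $J_i$ and the blocks whose second half is irregular for $A$. Then $|J\cup J_j|\le9m$ for all $j$, and
\begin{equation}\label{eq:dom}
\alpha_b\le M,\qquad Q_b^A\preceq\Gamma_b\qquad\text{for }b\notin J .
\end{equation}
For the second inequality, regularity gives $(X^TX)^{-1}\preceq(M/n)(C_A^{(b)})^{-1}$. Let $P$ be $(C_A^{(b)})^{-1}$ padded with zeros to size $p\times p$. Then $(C^{(b)})^{1/2}P(C^{(b)})^{1/2}$ is an orthogonal projection, so $P\preceq K^{(b)}$. Deleting row and column $i$ and rescaling gives \eqref{eq:dom}.

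Condition further on the blocks of $z^A$ indexed by $J$. We prove \eqref{eq:match} for every value of these blocks. Now $z^A$ is a fixed array plus $\Delta_A(\sqrt{\alpha_b}\,g_b)_b$, where $g_b=0$ for $b\in J$ and $(g_b)_{b\notin J}$ is standard Gaussian. By \eqref{eq:dom}, both $d_A(S)$ and $d_A(T)$ are $\sqrt M$-Lipschitz functions of $g$.

Apply Lemma~\ref{lem:regions}(b) with $l=0$ to each row $j$, with exceptional blocks $J\cup J_j$. This gives $z^A\in\D_S^1$ with probability at least $1-p\delta>1/2$, so $d_A(S)$ has median $0$. Let $\mu$ be a median of $d_A(T)$. By (G1),
\begin{equation}\label{eq:up}
\prob\{d_A(T)\le d_A(S)\}\le\prob\{d_A(S)\ge\mu/2\}+\prob\{d_A(T)\le\mu/2\}\le e^{-\mu^2/(8M)}
\end{equation}
if $\mu>0$. For $\mu=0$ the left side trivially obeys the same bound.

\textbf{Step 5: coupling.} We bound $\pi_T$ from below by a Gaussian shift. Combining shifts with disjointness is familiar from the proof of the dual Sudakov inequality \cite[Sec.~3.3]{LT}.

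For $b\notin J$ put $\Sigma_b:=9M\Gamma_b-\alpha_bQ_b^A$. By \eqref{eq:dom},
\begin{equation}\label{eq:Sigma}
\Sigma_b\succeq8M\Gamma_b\succeq8MQ_b^A .
\end{equation}
For $b\notin J$, add independent $\Nor(0,\Sigma_b)$ vectors to $u_b$ and $w_b$. For $b\in J$, draw $(u_b^*,w_b^*)$ afresh. The resulting array has the law of $z^*$, and we denote it by $z^*$.

Fix a value of $z^A$ with $d_A(T)\le\mu$, and let $\epsilon>0$. Choose $h$ with $\|h\|\le\mu+\epsilon$ and $z^A+\Delta_Ah\in\D_T^1$. Let $\Delta'$ be $\Delta_Ah$ with the blocks in $J$ set to zero. Outside $J\cup J_j$, row $j$ of $z^*+\Delta'$ equals row $j$ of $z^A+\Delta_Ah$ plus independent centered Gaussian entries of variance $(\Sigma_b)_{jj}\le v$. Lemma~\ref{lem:regions}(b) with $l=1$ gives
\[
\prob\{z^*+\Delta'\in\D_T^2\mid z^A\}\ge1-p\delta\ge1/2 .
\]
The likelihood ratio of $\Nor(a,\Sigma)$ to $\Nor(0,\Sigma)$ has second moment $\exp(a^T\Sigma^{-1}a)$. By \eqref{eq:Sigma}, $(Q_b^A)^{1/2}\Sigma_b^{-1}(Q_b^A)^{1/2}\preceq I/(8M)$. The Cauchy--Schwarz inequality therefore yields
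\[
\tfrac14\le\prob\{z^*\in\D_T^2\mid z^A\}\,\exp\big((\mu+\epsilon)^2/(8M)\big).
\]
Let $\epsilon\to0$. Since $d_A(T)\le\mu$ has probability at least $1/2$, we obtain $\pi_T\ge\frac18e^{-\mu^2/(8M)}$. Together with \eqref{eq:up}, this proves \eqref{eq:match} and the theorem. \qed

\subsection{Proof of Theorems~\ref{thm:lowA} and~\ref{thm:lowB}}

\textbf{One edge with random signs.} We use the second-moment method for mixtures \cite{IS}. Fix $0<r\le1/2$, and fix the variance of each component in each block. Under $\prob_0$ all components are independent. For $1\le k\le q:=\lfloor p/2\rfloor$, let $\prob_k$ be the mixture in which components $2k-1$ and $2k$ have correlation $\pm r$, with an independent uniform sign in each block, and all other pairs are uncorrelated. Every process in this mixture has the same one-edge graph $\mathcal G_k$.

Let $f_r$ be the likelihood ratio of a Gaussian pair with correlation $r$ to an independent pair with the same variances. Mehler's formula gives $\E_0f_rf_{r'}=1/(1-rr')$. Hence
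\[
\chi:=\E_0\Big(\frac{d\prob_k}{d\prob_0}\Big)^2=\Big[\frac{(1-r^2)^{-L}+(1+r^2)^{-L}}2\Big]^B=\Big[(1-r^4)^{-L/2}\cosh(L\operatorname{artanh}r^2)\Big]^B .
\]
The first expression is at most $e^{2Nr^2}$. The second is at most $e^{2BL^2r^4}$, by $\cosh y\le e^{y^2/2}$ and $r^2\le1/4$.

Suppose that a method $\widehat{\mathcal G}$ errs with probability at most $\eta$ on all these processes. Then some $k$ has $\prob_0\{\widehat{\mathcal G}=\mathcal G_k\}\le\eta/q$, while $\prob_k\{\widehat{\mathcal G}=\mathcal G_k\}\ge3/4$. By Cauchy--Schwarz, $\chi\ge9q/(16\eta)\ge(p/\eta)^{1/4}$, where we used $q\ge2p/5$ and $p/\eta\ge16$. Comparing with the two upper bounds on $\chi$ gives
\begin{equation}\label{eq:low}
Nr^2\ge\tfrac18\big(\Lambda\vee\sqrt{B\Lambda}\big).
\end{equation}
With unit variances and $r=\kappa$, this is the first claim of Theorem~\ref{thm:lowB}.

For Theorem~\ref{thm:lowA}, take $r^2=12\rho^2/\beta\le1/4$. Give component $j$ in block $b$ the variance $2$ if $j+b$ is even, and $\beta/2$ otherwise. All eigenvalues lie in $[2(1-r),(1+r)\beta/2]\subseteq[1,\beta]$. In each direction along the edge, the squared regression coefficient equals $r^2\beta/4=3\rho^2$ in at least $\lfloor B/2\rfloor\ge B/3$ blocks. So Assumption~\ref{as:rho} holds, and \eqref{eq:low} proves Theorem~\ref{thm:lowA}.

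\textbf{A clique in few blocks.} We place the clique ensemble of \cite{WWR} in $B_0:=\lceil4B\kappa^2\rceil\le B$ blocks. For $A\subseteq\V$ with $|A|=s+1$, let $K^{(b)}=I+\mathbf 1_A\mathbf 1_A^T$ for $b\le B_0$, and $K^{(b)}=I$ otherwise. The CIG is the clique on $A$, and its edges have $\kappa_{ij}^2=B_0/(4B)\ge\kappa^2$.

The Kullback--Leibler divergence of this process from white noise is at most $\frac12B_0L\log(s+2)$. This also bounds the mutual information between a uniformly chosen $A$ and the data. Since $\binom p{s+1}\ge4\vee(p/s)^s$, Fano's inequality gives
\[
\tfrac12B_0L\log(s+2)\ge\tfrac34\log\binom p{s+1}-\log2\ge\tfrac14s\log(p/s).
\]
The second claim of Theorem~\ref{thm:lowB} follows from $B_0L\le L+4N\kappa^2$. \qed

\section*{Appendix}

The first lemma rests on Fisher's classical representation of the sample multiple correlation coefficient as a mixture of beta laws, which we rederive.

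\begin{lemma}\label{lem:mgf}
Let $L>3s$, and let $T,U$ be disjoint candidates with $k=|U|\ge1$. Write $\nu=L-|T|$, and let $Y=Y_b(U|T)$ and $\vartheta=\vartheta_b(U|T)$ be as in \eqref{eq:Y} and \eqref{eq:snr}. For $0\le\lambda\le1/16$,
\[
\E e^{-\lambda Y}\le\exp\big(\tfrac92k\lambda^2-\tfrac1{11}\lambda\nu(\vartheta\wedge1)\big).
\]
If $\vartheta=0$, then also $\E e^{\lambda Y}\le\exp(\frac92k\lambda^2)$.
\end{lemma}
\begin{proof}
Let $\sigma^2=\Var_b(x_i\mid x_{T\cup U})$. Given the regressors, $R_b(T\cup U)/\sigma^2$ is $\chi^2_{\nu-k}$. Independently, $(R_b(T)-R_b(T\cup U))/\sigma^2$ is noncentral $\chi^2_k$. Its noncentrality is $\sigma^{-2}$ times the squared norm of the conditional mean of $\mathbf x_i^{(b)}$ after projecting out the regressors in $T$, and this has the law of $\vartheta\chi^2_\nu$.

A noncentral $\chi_k^2$ variable is $\chi^2_{k+2\Xi}$, where $\Xi$ is Poisson with mean half the noncentrality. So, given $\Xi$, the ratio $V:=R_b(T\cup U)/R_b(T)$ is $\mathrm{Beta}(q,k/2+\Xi)$ with $q:=(\nu-k)/2$. Unconditionally, $\Xi$ is a sum of $\nu$ i.i.d.\ nonnegative integers, each of which is nonzero with probability
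\[
1-(1+\vartheta)^{-1/2}\ge0.29\,(\vartheta\wedge1).
\]
For $|\lambda|\le1/16$ and $t=\lambda\nu/2$,
\begin{equation}\label{eq:mellin}
\E\{V^t\mid\Xi\}=e^{\phi(\lambda)}\prod_{j=0}^{\Xi-1}\frac{\nu/2+j}{\nu/2+j+t},\qquad e^{\phi(\lambda)}:=\frac{\Gamma(q+t)\Gamma(\nu/2)}{\Gamma(q)\Gamma(\nu/2+t)} .
\end{equation}
We have $\phi(0)=0$, and \eqref{eq:Y} says that $e^{-\lambda Y}=V^te^{-\lambda\phi'(0)}$.

Since $\nu\ge2k+1$, we have $q\ge1\vee(\nu/4)$. Hence $x:=q+t\ge7q/8\ge(7/8)\vee(7\nu/32)$. The function $-\psi''(x)=2\sum_{j\ge0}(x+j)^{-3}$ is decreasing and at most $x^{-2}+2x^{-3}$. Therefore
\[
\phi''(\lambda)=\frac{\nu^2}4\big(\psi'(x)-\psi'(x+k/2)\big)\le\frac{\nu^2k}8\cdot\frac{23}{7x^2}\le9k ,
\]
and $\phi(\lambda)-\lambda\phi'(0)\le\frac92k\lambda^2$ for $|\lambda|\le1/16$. If $\vartheta=0$, then $\Xi=0$ and both claims follow.

In general, for $\lambda\ge0$, all factors of the product in \eqref{eq:mellin} are at most $1$, and those with $j<\nu$ are at most $1-\lambda/(3+\lambda)\le1-16\lambda/49$. Moreover, $\Xi\wedge\nu$ is at least the number of nonzero summands of $\Xi$. The expected product is thus at most $\exp(-0.29\cdot\frac{16}{49}\lambda\nu(\vartheta\wedge1))$, and $0.29\cdot\frac{16}{49}>\frac1{11}$.
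\end{proof}

\begin{lemma}\label{lem:wishart}
Let $G\in\R^{n\times a}$ have i.i.d.\ standard Gaussian entries, with $n\ge16a$, and let $M\ge128$. Then $M^{-1}I\preceq G^TG/n\preceq MI$ with probability at least $1-2M^{-n/8}$.
\end{lemma}
\begin{proof}
We have $\prob\{\|G\|>\sqrt n+\sqrt a+t\}\le e^{-t^2/2}$ \cite[Thm.~II.13]{DS}. Taking $t=(\sqrt M-2)\sqrt n$ gives $\prob\{\|G\|^2>Mn\}\le e^{-Mn/4}\le M^{-n/8}$.

Take a $(1/M)$-net of the unit sphere with at most $(1+2M)^a\le M^{2a}$ points. If $\|G\|^2\le Mn$ and $\|Gx\|^2<n/M$ for some unit vector $x$, then $\|Gx'\|^2\le4n/M$ for some net point $x'$. For a fixed $x'$, the Chernoff bound for $\chi_n^2$ shows that this has probability at most $(4\mathrm e/M)^{n/2}\le M^{-n/4}$. A union bound over the net gives $M^{2a-n/4}\le M^{-n/8}$.
\end{proof}

\end{document}
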